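# Optimal Lipschitz Certificates for ABBA Networks: What Positivity Makes Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** ABBA networks have signed first and last layers and non-negative weights in between. We ask whether this sign pattern makes the *optimal* bias-independent Lipschitz certificate computable, that is, the maximum of the Jacobian over all admissible activation slopes. For nondecreasing activations, we show that the extreme values of every directional derivative can be computed exactly, in time polynomial in the size of the network, depth included. This gives optimal certificates against $\ell_1$ perturbations. A single negative hidden weight makes the same problem NP-hard. For the Euclidean norm and nonexpansive activations, we determine the approximation threshold. A rebalanced ABBA bound is within a factor $\pi/2$ of the optimum at every depth and width, and any smaller factor is NP-hard to achieve. The factor $\pi/2$ also holds for strided convolutional networks.

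**Key words.** Non-negative networks, Lipschitz certificates, majorization, computational complexity

**MSC codes.** 68T07, 90C26, 15B48, 68Q17

## 1. Introduction

A Lipschitz constant limits how far an input perturbation can move the output of a neural network. Most global certificates use only the weights and an interval containing the slopes of each activation. Among such certificates there is a best one, obtained by maximizing the norm of the Jacobian over all slopes. This maximization is NP-hard for signed weights. For non-negative weights it is immediate, since every slope should be as large as possible [3].

Neacşu, Pesquet, Vasilescu, and Burileanu [17] introduced a class between these extremes. Their ABBA networks allow negative weights only in the first and last layers, and they are universal approximators. The Lipschitz bound in [17] is easy to evaluate, but it can exceed the optimal certificate by an arbitrary factor (Section 6). This leads to our question.

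> *If negative weights occur only at the two ends of a network, can its optimal certificate be computed?*

The argument for non-negative weights does not apply. A perturbation enters the hidden layers with both signs, and the two signs can cancel in every layer. Lowering a slope may therefore increase the sensitivity of the network.

**Approach.** For a fixed input direction, the possible hidden increments form a nonconvex set. We prove that every point of its convex hull is an average of *totally ordered* increments, and that this average can be found in one forward pass. This gives a membership test, and hence an optimization algorithm. For the Euclidean norm, we combine minimax duality with random rounding at the two signed layers.

**Contributions.**

- For nondecreasing activations, the exact range of any directional derivative over all slopes is computable in polynomial time (Theorem 3.4).
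- One negative hidden weight makes this problem NP-hard (Theorem 3.6).
- For nonexpansive activations and the Euclidean norm, the approximation threshold is exactly $\pi/2$ (Theorems 4.1 and 4.2). We also find the sharp ratio of our bound for each input and output dimension.
- For convolutional networks on unbounded signals, the factor $\pi/2$ is achieved with finitely many scaling parameters (Theorem 5.1).

**Outline.** Section 2 discusses earlier work. Section 3 treats exact computation, Section 4 the Euclidean norm, and Section 5 convolutions. Section 6 gives examples and limitations, and Section 7 concludes. The longer proofs are in the appendices.

## 2. Related work

**Optimization over slopes.** The maximum over slopes appears in [3, 21]. It has been bounded by interval methods [23, 24], semidefinite programming [5], and polynomial optimization [13]. Sensitivities to separate inputs are studied in [8]. Mixed-integer programming gives exact Lipschitz constants without a polynomial running time [10], and hardness persists for shallow convex networks [4]. To our knowledge, no exact polynomial algorithm was known for deep non-negative networks with signed ends.

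**Approximation ratios.** Wang, Prakriya, and Jha [22] obtained the Euclidean ratio $\sqrt{\pi/2}$ for one hidden layer and one output. For one hidden layer and several outputs, the existence of a universal ratio is, in another language, Tselishchev's rescaling theorem for frames [20]. Theorem 4.1 covers all depths and gives the sharp constants.

The tools behind it are classical. They are the Schur test, the rounding in the little Grothendieck inequality [18], and the fact that positive operators extend to vector-valued arguments without loss (see [11]). Diagonal rescaling is known to improve network bounds [12] and to be exact for the robust stability of positive systems [2]. Our inapproximability statements are reductions from a theorem of Briët, Regev, and Saket [1].

**Chains and majorization.** Averaging along a chain by means of a common threshold is the idea of the Lovász extension [14]. Meilijson and Nádas [16] used the extremality of ordered couplings, and He and Tawarmalani [9] used related ideas to convexify composite functions. Lemma A.1 is a standard fact of majorization theory [15]. The new step is that one ordered coupling remains extremal at every neuron of a deep network, whatever means are prescribed.

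## 3. Exact certificates

### 3.1. Problem formulation

Unless otherwise stated, $\|\cdot\|$ is the Euclidean or spectral norm. We write $t_+=\max\{t,0\}$. In complexity statements, all data are rational and given in binary.

**Model 3.1.** The network is

$$T(x)=U R_m\big(W_m\cdots R_2(W_2R_1(Vx+b_1)+b_2)\cdots+b_m\big)+b_{m+1}.$$

The matrices $V\in\mathbb R^{n_1\times n_0}$ and $U\in\mathbb R^{n_{m+1}\times n_m}$ are arbitrary. The hidden matrices $W_i\in\mathbb R^{n_i\times n_{i-1}}$, $2\le i\le m$, are non-negative. The operators $R_i$ act componentwise, and the activation of neuron $v$ has its difference quotients in $[\alpha_v,\beta_v]$.

A non-negative ABBA network [17, Definition 3.4] has signed matrices $\widetilde W_0,\widetilde W_{m+1}$ and non-negative matrices $\widetilde W_1,\dots,\widetilde W_m$ of the form $\left[\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right]$. It fits Model 3.1 with $V=\widetilde W_1\widetilde W_0$ and $U=\widetilde W_{m+1}$.

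Conversely, pad Model 3.1 with zeros so that $n_m=n_{m+1}$, and split $V=V^+-V^-$ into its positive and negative parts. Then

$$\widetilde W_0=\begin{bmatrix}I\\-I\end{bmatrix},\quad \widetilde W_1=\begin{bmatrix}V^+&V^-\\V^-&V^+\end{bmatrix},\quad \widetilde W_i=\begin{bmatrix}W_i&0\\0&W_i\end{bmatrix},\quad \widetilde W_{m+1}=[\,U\;\;0\,]$$

is an ABBA network whose second half does not reach the output. Our algorithms and our hardness results for Model 3.1 therefore both apply to ABBA networks.

A *slope pattern* $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ consists of diagonal matrices with entries $\lambda_v\in[\alpha_v,\beta_v]$. Define

$$J(\Lambda)=U\Lambda_mW_m\cdots W_2\Lambda_1V,\qquad \Gamma(x,y)=\max_\Lambda\ y^\top J(\Lambda)x .$$

Given norms on the input and output spaces, let $L$ be the maximum operator norm of $J(\Lambda)$. Since $J$ is affine in each slope, both maxima are attained with every $\lambda_v\in\{\alpha_v,\beta_v\}$. The following standard observation explains why we call them optimal.

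**Proposition 3.2.** *The number $L$ is a Lipschitz constant of $T$, and $y^\top(T(z+x)-T(z))\le\Gamma(x,y)$ for all $z,x,y$. If each $[\alpha_v,\beta_v]$ is the smallest valid interval, then $L$ is the supremum over biases of the least Lipschitz constant of $T$. In that case $\Gamma(x,y)$ is also the supremum, over biases and points of differentiability $z$, of $y^\top T'(z)x$.*

*Proof.* Taking difference quotients neuron by neuron gives $T(z+x)-T(z)=J(\Lambda)x$ for some $\Lambda$. Conversely, a Lipschitz activation is the integral of its derivative, so its derivative takes values arbitrarily close to $\alpha_v$ and to $\beta_v$. The biases can be chosen layer by layer to put the pre-activations at input $0$ at any prescribed points. Thus $T'(0)$ can approach any $J(\Lambda)$ with extreme slopes. ∎

### 3.2. Chains of trajectories

We first describe the relevant convex hull, in a slightly more general setting. For $v\in\{1,\dots,n\}$ and $h\in\mathbb R^n$, let

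$$z_v(h)=c_v+\sum_{u<v}w_{vu}h_u,\qquad c_v\in\mathbb R,\quad w_{vu}\ge0 .$$

Let $f_v\le g_v$ be nondecreasing functions from $\mathbb R$ to $\mathbb R$, with $f_v$ concave and $g_v$ convex. The compact set of *trajectories* is

$$\mathcal T=\{h\in\mathbb R^n:\ f_v(z_v(h))\le h_v\le g_v(z_v(h))\ \text{ for all } v\}.$$

To apply this to Model 3.1 with $\alpha_v\ge0$, number the hidden neurons layer by layer. Let $c$ equal $Vx$ on the first layer and $a$ equal $U^\top y$ on the last, both being zero elsewhere. Take

$$f_v(z)=\min\{\alpha_vz,\beta_vz\},\qquad g_v(z)=\max\{\alpha_vz,\beta_vz\}.\tag{3.1}$$

Then $\Gamma(x,y)$ is the maximum of $a^\top h$ on $\mathcal T$, and hence on $\operatorname{conv}\mathcal T$.

**Algorithm 3.1 (membership test).** Given $\bar h\in\mathbb R^n$, construct step functions on $[0,1]$ as follows. For $v=1,\dots,n$:

1. Set $Z_v=c_v+\sum_{u<v}w_{vu}H_u$.
2. If $\bar h_v\notin\big[\int_0^1f_v(Z_v),\int_0^1g_v(Z_v)\big]$, reject.
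3. Otherwise, choose $t_v\in[0,1]$ such that
$$\int_0^{t_v}f_v(Z_v)+\int_{t_v}^1g_v(Z_v)=\bar h_v.\tag{3.2}$$
4. Set $H_v=f_v(Z_v)$ on $[0,t_v]$ and $H_v=g_v(Z_v)$ on $(t_v,1]$.

Accept if no step rejects.

**Theorem 3.3.** *Algorithm 3.1 accepts $\bar h$ if and only if $\bar h\in\operatorname{conv}\mathcal T$. In particular, every point of $\operatorname{conv}\mathcal T$ is a convex combination of at most $n+1$ trajectories that form a chain in the componentwise order.*

Appendix A proves this theorem. The algorithm never has to revise a threshold because, among all ways of producing the prescribed means, it gives every neuron the most dispersed distribution.

### 3.3. Polynomial-time computation

**Theorem 3.4.** *In Model 3.1, suppose that $0\le\alpha_v\le\beta_v$ for every neuron. Given $x$ and $y$, the number $\Gamma(x,y)$ and a maximizing slope pattern can be computed exactly, in time polynomial in the total length of the data.*

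The proof is in Appendix B. The depth is part of the input. The intervals may differ between neurons, as they do when slopes are bounded on a neighborhood of a given input.

**Corollary 3.5.** *Under the same assumptions, the following are computable exactly in polynomial time, where $e_j$ denotes a coordinate vector.*

(i) *The range $[-\Gamma(e_j,-e_k),\Gamma(e_j,e_k)]$ of each Jacobian entry, and hence $L$ for the $\ell_1$ input norm and the $\ell_\infty$ output norm.*

(ii) *The optimal $\ell_1$ certificate $\max_{j,\pm}\Gamma(\pm e_j,e_k-e_{k'})$ of each classification margin $T_k-T_{k'}$.*

This follows by maximizing over the vertices of the $\ell_1$ ball. For minimal slope intervals, (i) also decides whether output $k$ is nondecreasing in input $j$ for every choice of biases.

### 3.4. Negative hidden weights

The sign assumption in Theorem 3.4 cannot be relaxed, even for one weight.

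**Theorem 3.6.** *Consider networks with one input, one output, and slopes in $[0,1]$, and allow negative entries in the hidden matrices.*

(i) *Computing $\Gamma(1,1)$, or $L$, is NP-hard for $m=4$, even if $W_2,W_3,W_4$ together have exactly one negative entry.*

(ii) *Fix $k\ge1$ and $1\le c<\pi/2$. With $k$ signed hidden matrices, approximating $L$ within a factor $c^k$ is NP-hard.*

Appendix C gives the reductions. There is no conflict with the conversion of signed networks into ABBA networks in [17, Proposition 3.6]. That conversion uses particular biases, which force paired neurons to have equal slopes. The optimal certificate of the converted network lets these slopes vary independently.

## 4. Euclidean certificates

### 4.1. A balanced bound

The bound of [17, Proposition 3.8] can be written as

$$\theta_m=\|\widetilde W_{m+1}\|\,\|\widetilde W_m\cdots\widetilde W_1\|\,\|\widetilde W_0\|.$$

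It holds for all nonexpansive componentwise activations. The optimal certificate under that hypothesis is

$$\vartheta=\max\{\|J(\Lambda)\|:\ |\lambda_v|\le1\ \text{for all } v\}.$$

Let $P=W_m\cdots W_2$, with $P=I$ if $m=1$. Let $u_i$ be the columns of $U$ and $v_j^\top$ the rows of $V$. We define the *balanced bound*

$$\theta^\star=\inf_{D,E}\ \|UD^{-1}\|\,\|DPE\|\,\|E^{-1}V\|,\tag{4.1}$$

where $D$ and $E$ are positive diagonal matrices. Finally, for a standard Gaussian vector $\gamma\in\mathbb R^n$, put

$$\kappa_n=\sqrt{\frac{\pi}{2n}}\ \mathbb E\|\gamma\|.$$

Thus $\kappa_1=1$, $\kappa_n<\sqrt{\pi/2}$, and $\kappa_n\to\sqrt{\pi/2}$.

**Theorem 4.1.** *For every network in Model 3.1,*

$$\vartheta\le\theta^\star\le\kappa_{n_0}\kappa_{n_{m+1}}\,\vartheta\le\frac\pi2\,\vartheta .$$

*The constant $\kappa_{n_0}\kappa_{n_{m+1}}$ is sharp for every pair of dimensions. Moreover,*

$$\theta^\star=\max_{\substack{X,Y\succeq0\\ \operatorname{tr}X=\operatorname{tr}Y=1}}\ \sum_{i,j}P_{ij}\sqrt{(u_i^\top Yu_i)(v_j^\top Xv_j)},\tag{4.2}$$

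*and $\theta^\star$ can be computed to any relative accuracy in polynomial time. For an ABBA network, $\theta^\star\le\theta_m$.*

The proof is in Appendix D. In contrast with Theorem 3.6(ii), the loss does not grow with depth.

### 4.2. Optimality of the factor

**Theorem 4.2.** *Fix rational numbers $\alpha<\beta$ and a factor $1\le c<\pi/2$. For non-negative ABBA networks with $m=2$ and slopes in $[\alpha,\beta]$, it is NP-hard to approximate the Euclidean certificate $L$ within a factor $c$.*

This is proved in Appendix C. The interval $[-1,1]$ gives $L=\vartheta$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time certificate therefore improves on the worst-case ratio $\pi/2$ of (4.1).

### 4.3. Nondecreasing activations

A depth-independent ratio also holds relative to the smaller optimum for a given activation. The capped leaky ReLU used in [17] has slope interval $[\alpha,1]$. The hyperbolic tangent and the capped ReLU have interval $[0,1]$.

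**Proposition 4.3.** *In Model 3.1, let all slope intervals be $[\alpha,1]$, with $0\le\alpha<1$, and let $L$ be the Euclidean certificate. Then*

$$L\le\theta^\star\le2\pi(1-\alpha)^{-2}L.$$

*If $\alpha=0$, a semidefinite program of polynomial size has a value $\theta^\dagger$ satisfying $L\le\theta^\dagger\le\pi L$.*

The program and the proof are in Appendix D.

## 5. Convolutional networks

On images of a fixed size, convolutional layers are matrices, and the preceding algorithms apply directly. We now consider signals in $\ell^2(\mathbb Z^d)$ with finitely many channels, as in [17, Section 4]. All layers, including $U$ and $V$, have finitely supported kernels and arbitrary strides.

For finitely supported $y$, only the receptive field of $y$ affects $\Gamma(x,y)$. Theorem 3.4 computes this number in time polynomial in the size of the corresponding subnetwork.

For the Euclidean bound, observe that a translation of the output by $\mathbf k\in\mathbb Z^d$ corresponds to a translation of each earlier layer by $\mathbf k$ times the product of the later strides. This action preserves the weights. It divides each layer into finitely many classes, one for each channel and phase. For a class $I$ of layer $m$ and a class $K$ of layer $1$, set

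$$\overline P_{IK}=\sum_{j\in K}P_{i_0j}=\sum_{i\in I}P_{ij_0}\qquad(i_0\in I,\ j_0\in K).$$

Translation invariance shows that these sums agree and do not depend on $i_0$ or $j_0$. Let

$$\theta^\star_{\rm per}=\inf_{D,E}\ \|UD^{-1}\|\,\|D\overline PE\|\,\|E^{-1}V\|,$$

where $D$ and $E$ assign one positive number to each class. Define $\vartheta$ as before, with a supremum over position-dependent slopes.

**Theorem 5.1.** *For every such network with non-negative hidden kernels, $\vartheta\le\theta^\star_{\rm per}\le\frac\pi2\vartheta$.*

Appendix E contains the proof. When all strides are one, $\overline P$ is the product of the matrices of kernel sums. One scale per channel, in just two layers, then suffices.

## 6. Examples

**Unbalanced ends.** Take $\widetilde W_0=(1,\varepsilon)^\top$ and $\widetilde W_{m+1}=(\varepsilon,1)$ with $\varepsilon>0$, and let all other matrices be $I_2$. Then $\theta_m=1+\varepsilon^2$, whereas $\theta^\star=\vartheta=2\varepsilon$.

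**Cancellation.** Take $m=2$, slopes in $[\alpha,1]$ with $0\le\alpha<1$, and

$$\widetilde W_0=\widetilde W_3^\top=\begin{bmatrix}1\\-1\end{bmatrix},\qquad \widetilde W_1=I_2,\qquad \widetilde W_2=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

Then $J(\Lambda)=(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)$, so $L=(1-\alpha)^2$. Interval propagation in either direction gives $2(1-\alpha)$, and $\theta_2=4$. Both overestimate $L$ by an unbounded factor as $\alpha\to1$.

**Limitations.** Our certificates are optimal given the weights and the slope intervals. For fixed biases, or biases shared across positions, some patterns may be unreachable and the true Lipschitz constant may be smaller. Theorem 3.4 uses the ellipsoid method, and we make no claim about its practical speed.

## 7. Conclusions

The sign pattern of ABBA networks makes optimal directional certificates exactly computable at every depth, and one further negative weight makes the problem NP-hard. For the Euclidean norm and nonexpansive activations, each signed end costs a factor of at most $\sqrt{\pi/2}$ and the non-negative layers cost nothing.

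Two questions remain open. Is there a combinatorial algorithm for Theorem 3.4? For slopes in $[0,1]$, where in $[\pi/2,\pi]$ does the Euclidean threshold lie?

## Appendix A. Proof of Theorem 3.3

For step functions $X,H$ on $[0,1]$, write $X\prec H$ if $\int_0^1X=\int_0^1H$ and

$$\int_AX\le\int_{1-|A|}^1H\qquad\text{for every measurable }A\subset[0,1].\tag{A.1}$$

Given equality of the integrals, taking complements shows that (A.1) is equivalent to

$$\int_AX\ge\int_0^{|A|}H\qquad\text{for every measurable }A\subset[0,1].\tag{A.2}$$

The relation is preserved by non-negative linear combinations and by adding a constant to both sides.

**Lemma A.1.** *Let $X\prec H$. Let $f,g$ be nondecreasing, with $f$ concave and $g$ convex. For every measurable $A$,*

$$\int_Ag(X)\le\int_{1-|A|}^1g(H),\qquad \int_Af(X)\ge\int_0^{|A|}f(H).$$

*Proof.* On the finitely many values of $X$ and $H$, the function $g$ agrees with a constant plus a non-negative combination of functions $(\cdot-s)_+$. Constants give equality. With $A'=A\cap\{X>s\}$, (A.1) gives

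$$\int_A(X-s)_+=\int_{A'}(X-s)\le\int_{1-|A'|}^1(H-s)\le\int_{1-|A|}^1(H-s)_+ .$$

Likewise, $f$ agrees with a constant plus a non-negative combination of functions $\min\{\cdot-s,0\}$. With $A'=A\cap\{X<s\}$, (A.2) gives

$$\int_A\min\{X-s,0\}=\int_{A'}(X-s)\ge\int_0^{|A'|}(H-s)\ge\int_0^{|A|}\min\{H-s,0\}.\qquad∎$$

Suppose that the algorithm accepts. Then $H(\omega)=(H_v(\omega))_v$ belongs to $\mathcal T$ for every $\omega$, and $\bar h=\int_0^1H$. The function $H$ changes only at $t_1,\dots,t_n$, so it takes at most $n+1$ values. Since $w_{vu}\ge0$ and $f_v\le g_v$ are nondecreasing, induction shows that each $H_v$ is nondecreasing. The values of $H$ therefore form a chain.

Conversely, let $\bar h\in\operatorname{conv}\mathcal T$. Write $\bar h=\int_0^1X$, where $X$ is a step function with values in $\mathcal T$. We prove by induction that step $v$ does not reject and that $X_v\prec H_v$.

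Put $Y_v=z_v(X)$. The induction hypothesis and the non-negativity of the weights give $Y_v\prec Z_v$. For $v=1$, both functions are the constant $c_1$. Lemma A.1 with $A=[0,1]$ yields

$$\int_0^1f_v(Z_v)\le\int_0^1f_v(Y_v)\le\bar h_v\le\int_0^1g_v(Y_v)\le\int_0^1g_v(Z_v).$$

Thus step $v$ does not reject. A threshold $t_v$ exists by continuity, and $\int_0^1H_v=\bar h_v=\int_0^1X_v$.

It remains to check (A.1). If $|A|\le1-t_v$, then

$$\int_AX_v\le\int_Ag_v(Y_v)\le\int_{1-|A|}^1g_v(Z_v)=\int_{1-|A|}^1H_v .$$

Otherwise $|A^c|<t_v$, and

$$\int_{A^c}X_v\ge\int_{A^c}f_v(Y_v)\ge\int_0^{|A^c|}f_v(Z_v)=\int_0^{|A^c|}H_v .$$

Subtracting both sides from $\bar h_v$ gives (A.1) in this case too. ∎

## Appendix B. Proof of Theorem 3.4

We use the following consequence of the ellipsoid method.

**Fact B.1** ([7, Section 4.3]). *Let a compact convex set $\mathcal K\subset\mathbb R^n$ be given by a membership oracle for rational points, together with a ball contained in it and a ball containing it. The maximum of a rational linear function on $\mathcal K$ can be computed to additive accuracy $\varepsilon$ in oracle time polynomial in $n$ and in the binary lengths of the two balls, the function, and $\varepsilon$.*

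**Step 1: thickening.** For $\eta\in[0,1]$, replace the functions (3.1) by $f_v-\eta$ and $g_v+\eta$. These satisfy the assumptions of Section 3.2. Call the resulting set of trajectories $\mathcal T_\eta$, and let $\mathcal K_\eta$ be its convex hull. The elements of $\mathcal T_\eta$ are the solutions of

$$h_v=\lambda_vz_v(h)+\delta_v,\qquad \lambda_v\in[\alpha_v,\beta_v],\quad|\delta_v|\le\eta.$$

Choose an integer $B\ge\max\{2,\|a\|_1\}$, of polynomial length, such that $B\ge1+\beta_v(|c_v|+\sum_uw_{vu})$ for all $v$. If $h\in\mathcal T_\eta$ and $h'\in\mathcal T_0$ use the same slopes, induction gives

$$|h_v|\le B^v,\qquad |h_v-h'_v|\le\eta B^v .$$

Hence $\mathcal K_\eta$ lies in the ball of radius $nB^n$ about the origin, and

$$\Gamma(x,y)\le\max_{h\in\mathcal K_\eta}a^\top h\le\Gamma(x,y)+\eta B^{n+1}.\tag{B.1}$$

Let $h^0\in\mathcal T_0$ use the slopes $\beta_v$. If $\|h-h^0\|\le\eta/B$, then $|h_v-\beta_vz_v(h)|\le\eta$ for every $v$. Thus $\mathcal K_\eta$ contains the ball of radius $\eta/B$ about $h^0$.

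**Step 2: the oracle.** Let $\eta>0$ be rational. By Theorem 3.3, Algorithm 3.1 decides membership in $\mathcal K_\eta$. Its step functions have at most $n+1$ pieces, so it uses polynomially many arithmetic operations.

We check the lengths of the numbers involved. Each value of a step function results from choosing a slope in $\{\alpha_u,\beta_u\}$ and an offset $\pm\eta$ at each neuron up to the current one. Such a value is a sum over paths of products of $O(m)$ input numbers, counting $\eta$ among these. It has polynomial length, independently of $\bar h$.

The left side of (3.2) is piecewise affine in $t_v$, with slope at most $-2\eta$. Once the relevant piece is located, (3.2) is a linear equation in $t_1,\dots,t_v$. Its coefficients are differences of step values, and the coefficient of $t_v$ is nonzero. The thresholds therefore solve a nonsingular triangular system with entries of polynomial length. By Cramer's rule, they too have polynomial length.

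**Step 3: rounding.** Let $\Delta_0$ be the product of all denominators in the data, and let $\Delta=\Delta_0^{2m+3}$. At extreme slopes, $y^\top J(\Lambda)x$ is a sum of products of $2m+3$ input numbers. Hence $\Gamma(x,y)\in\Delta^{-1}\mathbb Z$.

Take $\eta=1/(8\Delta B^{n+1})$ and apply Fact B.1 with $\varepsilon=1/(8\Delta)$. By (B.1), the result is within $1/(4\Delta)$ of $\Gamma(x,y)$. Rounding to the nearest multiple of $1/\Delta$ gives the exact value.

To find a maximizing pattern, replace each interval in turn by whichever of $\{\alpha_v\}$ and $\{\beta_v\}$ preserves the optimum. ∎

## Appendix C. Proofs of Theorems 3.6 and 4.2

**One negative weight.** We reduce from minimum bisection, which is NP-hard [6]. Let a graph have an even number $N$ of vertices and $q\ge1$ edges. Let $\tau$ be the least number of edges cut by a partition into two equal parts. Set

$$M=Nq,\qquad\Omega=MN+2q,\qquad C=N\Omega.$$

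For $\xi\in\{0,1\}^N$ with mean $p$, define

$$F(\xi)=M\sum_u|\xi_u-p|+\sum_{\text{edges }uv}|\xi_u+\xi_v-2p|.$$

The first term equals $MN/2-2MN(p-\frac12)^2$. If $p\ne\frac12$, it is at most $MN/2-2q$, so $F(\xi)\le MN/2$. If $p=\frac12$, the second term counts the uncut edges. Consequently,

$$\max F=MN/2+q-\tau.$$

Build the following network. It is enough to consider slopes in $\{0,1\}$, with input increment $1$.

- Layer 1 has $N$ neurons with input weight $1$ and one with input weight $-1$. Their increments are $\xi\in\{0,1\}^N$ and $o\in\{-1,0\}$.
- Layer 2 has $N+2$ neurons, which receive $\xi_1,\dots,\xi_N$, $p$, and $p+o$.
- Layer 3 copies these neurons with weight $1$, except that the neuron receiving $p$ is copied with weight $-1$. Its increments satisfy $\xi'_u\in\{0,\xi_u\}$, $s\in\{0,-p\}$, and $r\in\{0,p+o\}$.
- Layer 4 has two neurons for each vertex $u$, which receive $\xi'_u+s$ and have output weights $\pm M$. It has two for each edge $uv$, which receive $\xi'_u+\xi'_v+2s$ and have output weights $\pm1$. Three more receive the mean $p'$ of $\xi'$, $s$, and $r$, with output weights $C$, $-C$, and $-2C$.

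Add a separate chain of four neurons with unit weights and output weight $C$. Exactly one hidden weight is negative.

The quantity $(-r)_+$ has maximum $1-p$, and it can be maximized without affecting $\xi'$ or $s$. After also optimizing layer 4 and the separate chain, the output increment is

$$M\sum_u|\xi'_u+s|+\sum_{uv}|\xi'_u+\xi'_v+2s|+3C-C(p-p')-C(p+s).$$

If $(\xi',s)=(\xi,-p)$, this equals $3C+F(\xi)$. Otherwise the last two terms subtract at least $C/N=\Omega$, while the first two add at most $\Omega$. Therefore

$$\Gamma(1,1)=3C+MN/2+q-\tau.$$

Every output increment is at least $-\Omega-2C\ge-3C$, so $L=\Gamma(1,1)$. This proves Theorem 3.6(i). ∎

**Inapproximability.** Briët, Regev, and Saket [1] proved that, for each fixed $c<\pi/2$, it is NP-hard to approximate

$$\operatorname{opt}(A)=\max_{s\in\{-1,1\}^N}\|A^\top s\|^2$$

within a factor $c$, where $A$ is a matrix with $N$ rows. Put $\widehat A=\left[\begin{smallmatrix}A\\-A\end{smallmatrix}\right]$. Differences of two vectors in $[\alpha,\beta]^N$ fill $(\beta-\alpha)[-1,1]^N$, so

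$$\max_{\lambda\in[\alpha,\beta]^{2N}}\|\widehat A^\top\lambda\|^2=(\beta-\alpha)^2\operatorname{opt}(A).$$

Write $\lambda^{(i)}$ for the diagonal of $\Lambda_i$ and $\mathbf 1$ for the all-ones vector.

For Theorem 4.2, take $V=\widehat A$, $W_2=\mathbf 1\mathbf 1^\top$, and $U=\widehat A^\top$. Then $J(\Lambda)=(\widehat A^\top\lambda^{(2)})(\widehat A^\top\lambda^{(1)})^\top$, so $L=(\beta-\alpha)^2\operatorname{opt}(A)$.

For Theorem 3.6(ii), take $m=2k$ and $V=U^\top=\mathbf 1$. Let the even-indexed hidden matrices be $\widehat A\widehat A^\top$ and the others $\mathbf 1\mathbf 1^\top$. Then

$$J(\Lambda)=\prod_{i=1}^k\langle\widehat A^\top\lambda^{(2i)},\widehat A^\top\lambda^{(2i-1)}\rangle,\qquad L=\operatorname{opt}(A)^k.\qquad∎$$

## Appendix D. Proofs of Theorem 4.1 and Proposition 4.3

Square roots of vectors are taken componentwise.

**Lemma D.1.** *Let $Q$ be a non-negative matrix, and let $\mathcal A,\mathcal B$ be nonempty compact convex sets of non-negative vectors. Then*

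$$\max_{a\in\mathcal A,\,b\in\mathcal B}\sum_{i,j}Q_{ij}\sqrt{a_ib_j}=\inf_{D,E}\Big(\max_{a\in\mathcal A}\|D^{-1}\sqrt a\|\Big)\|DQE\|\Big(\max_{b\in\mathcal B}\|E^{-1}\sqrt b\|\Big).$$

*Proof.* Call the left side $\sigma$. It is at most the right side because $\sqrt a^{\,\top}Q\sqrt b=(D^{-1}\sqrt a)^\top(DQE)(E^{-1}\sqrt b)$.

For the converse, use $\sqrt{st}=\inf_{r>0}\frac12(rs+t/r)$. The function $\frac12\sum_{i,j}Q_{ij}(r_{ij}a_i+b_j/r_{ij})$ is continuous, affine in $(a,b)$, and convex in $(r_{ij})$. By the minimax theorem [19], for every $\delta>0$ there are $r_{ij}>0$ such that

$$\tfrac12\Big(\max_a\sum_id_ia_i+\max_b\sum_je_jb_j\Big)\le\sigma+\delta,$$

where $d_i=\sum_jQ_{ij}r_{ij}$ and $e_j=\sum_iQ_{ij}/r_{ij}$. The Cauchy–Schwarz inequality gives

$$|\xi^\top Q\zeta|^2\le\Big(\sum_id_i\xi_i^2\Big)\Big(\sum_je_j\zeta_j^2\Big).$$

Thus $D=\operatorname{diag}(d_i+\delta)^{-1/2}$ and $E=\operatorname{diag}(e_j+\delta)^{-1/2}$ satisfy $\|DQE\|\le1$. By the arithmetic–geometric mean inequality, the product of the other two factors is at most $\sigma+\delta+\frac\delta2(\max_a\|a\|_1+\max_b\|b\|_1)$. Let $\delta\to0$. ∎

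**Proof of Theorem 4.1.** Apply the lemma with $Q=P$, $\mathcal A=\{(u_i^\top Yu_i)_i\}$, and $\mathcal B=\{(v_j^\top Xv_j)_j\}$, where $X,Y\succeq0$ have trace one. The two maxima on its right side are $\|UD^{-1}\|$ and $\|E^{-1}V\|$. This proves (4.2).

Next,

$$\vartheta=\max_{\|x\|=\|y\|=1}\sum_{i,j}P_{ij}\,|u_i^\top y|\,|v_j^\top x|.\tag{D.1}$$

The upper bound follows by expanding $y^\top J(\Lambda)x$ over paths. For equality, put the signs of $Vx$ in $\Lambda_1$, the signs of $U^\top y$ in $\Lambda_m$, and take all other slopes equal to one. If $m=1$, use the products of these signs. Choosing $X=xx^\top$ and $Y=yy^\top$ in (4.2) now gives $\vartheta\le\theta^\star$.

*The ratio.* For $s$ uniform on the unit sphere of $\mathbb R^n$, put $\mu_n=\mathbb E|s_1|$. The polar decomposition of a Gaussian vector gives $\kappa_n=1/(\sqrt n\,\mu_n)$. Let $X,Y$ maximize (4.2), and set $x=X^{1/2}s$ and $y=Y^{1/2}s'$ with independent uniform unit vectors $s,s'$. Then

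$$\mathbb E|v_j^\top x|=\mu_{n_0}\sqrt{v_j^\top Xv_j},\qquad \mathbb E\|x\|\le n_0^{-1/2},$$

and similarly for $y$. By (D.1) and homogeneity,

$$\mu_{n_0}\mu_{n_{m+1}}\theta^\star\le\vartheta\,\mathbb E\|x\|\,\mathbb E\|y\|\le\frac{\vartheta}{\sqrt{n_0n_{m+1}}}.$$

*Sharpness.* Take $m=2$ and $P_{ij}=p_iq_j$. Let the finitely supported probability measures $\sum_ip_i\delta_{u_i}$ and $\sum_jq_j\delta_{v_j}$ on the two unit spheres converge weakly to the uniform measures. The functions $|\langle\cdot,x\rangle|$, $\|x\|=1$, are equicontinuous, so (D.1) gives $\vartheta\to\mu_{n_0}\mu_{n_{m+1}}$. Taking $X$ and $Y$ proportional to the identity gives $\theta^\star\ge(n_0n_{m+1})^{-1/2}$.

*Comparison with $\theta_m$.* Let $r_k^\top$ be the rows of $\widetilde W_0$, and put $\zeta_k=\|X^{1/2}r_k\|$. Then $\|\zeta\|\le\|\widetilde W_0\|$. Since $\widetilde W_1\ge0$, the triangle inequality gives $\|X^{1/2}v_j\|\le(\widetilde W_1\zeta)_j$. The objective in (4.2) is therefore at most $\|U\|\,\|P\widetilde W_1\|\,\|\widetilde W_0\|=\theta_m$.

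*Computation.* Discard zero vectors $u_i$ and $v_j$. Problem (4.2) is the semidefinite program that maximizes $\sum P_{ij}s_{ij}$ subject to

$$\begin{bmatrix}u_i^\top Yu_i&s_{ij}\\s_{ij}&v_j^\top Xv_j\end{bmatrix}\succeq0$$

and the constraints on $X,Y$. After eliminating the two trace equations, the point $(I/n_0,I/n_{m+1},0)$ is interior, with inner and outer radii of polynomial length. Fact B.1 applies. Relative accuracy follows because $\theta^\star\ge\max_{i,j}P_{ij}\|u_i\|\|v_j\|$, and $\theta^\star=0$ when this maximum is zero. ∎

**Proof of Proposition 4.3.** Clearly $L\le\vartheta$. Every diagonal sign matrix equals $(\Lambda'-\Lambda'')/(1-\alpha)$, where $\Lambda',\Lambda''$ have diagonal entries in $\{\alpha,1\}$. The pattern attaining (D.1) uses at most two sign matrices, so $\vartheta\le4(1-\alpha)^{-2}L$. Theorem 4.1 gives the first claim.

For $\alpha=0$, define

$$\theta^\dagger=\max\ \frac12\sum_{i,j}P_{ij}\Big(\sqrt{(u_i^\top Yu_i)(v_j^\top Xv_j)}+u_i^\top Gv_j\Big),$$

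subject to $\left[\begin{smallmatrix}Y&G\\G^\top&X\end{smallmatrix}\right]\succeq0$ and $\operatorname{tr}X=\operatorname{tr}Y=1$. This is a semidefinite program as above. Expansion over paths gives $y^\top J(\Lambda)x\le\sum P_{ij}\big((u_i^\top y)(v_j^\top x)\big)_+$. The rank-one feasible points therefore show that $L\le\theta^\dagger$.

Conversely, keeping only the neurons with positive $v_j^\top x$ in layer $1$ and positive $u_i^\top y$ in layer $m$ gives

$$\sum_{i,j}P_{ij}(u_i^\top y)_+(v_j^\top x)_+\le L\|x\|\|y\|.\tag{D.2}$$

For jointly Gaussian standard variables $\xi,\zeta$ with correlation $r$,

$$\mathbb E\,\xi_+\zeta_+=\tfrac14(\mathbb E|\xi\zeta|+r),\qquad \mathbb E|\xi\zeta|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi .$$

At a maximizer of the program, take $(y,x)$ centered Gaussian with covariances $Y,X$ and cross-covariance $\frac2\pi G$. This block matrix is positive semidefinite, being a convex combination of those with cross terms $G$ and $0$. The expectation of the left side of (D.2) is at least $\theta^\dagger/\pi$, and that of the right side is at most $L$. ∎

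## Appendix E. Proof of Theorem 5.1

Formula (D.1) holds with a supremum, by the same proof. Put

$$a_I(y)=\sum_{i\in I}\langle u_i,y\rangle^2,\qquad b_K(x)=\sum_{j\in K}\langle v_j,x\rangle^2 .$$

Let $\mathcal A$ and $\mathcal B$ be the closed convex hulls of the vectors $a(y)$ and $b(x)$ over unit signals. They are compact sets in finite dimension. Lemma D.1 gives

$$\theta^\star_{\rm per}=\max_{a\in\mathcal A,\,b\in\mathcal B}\sum_{I,K}\overline P_{IK}\sqrt{a_Ib_K}.\tag{E.1}$$

By the Cauchy–Schwarz inequality and the two expressions for $\overline P_{IK}$,

$$\sum_{i\in I,\,j\in K}P_{ij}|\langle u_i,y\rangle||\langle v_j,x\rangle|\le\overline P_{IK}\sqrt{a_I(y)b_K(x)}.$$

Hence $\vartheta\le\theta^\star_{\rm per}$.

For the other inequality, continuity lets us restrict (E.1) to finite sums $a=\sum_ra(y_r)$ and $b=\sum_rb(x_r)$, where the signals are finitely supported and $\sum_r\|y_r\|^2=\sum_r\|x_r\|^2=1$. Let $S_{\mathbf k}$ denote the translation action of Section 5. With independent standard Gaussian coefficients, set

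$$y=\sum_r\sum_{\mathbf k\in\{1,\dots,\ell\}^d}\gamma_{r,\mathbf k}S_{\mathbf k}y_r,\qquad x=\sum_r\sum_{\mathbf k\in\{1,\dots,\ell\}^d}\gamma'_{r,\mathbf k}S_{\mathbf k}x_r .$$

Then $\mathbb E\|x\|^2=\mathbb E\|y\|^2=\ell^d$.

All kernels and all $x_r,y_r$ have finite support. There is therefore a constant $C$, independent of $\ell$, such that for large $\ell$ each class $I$ contains at least $(\ell-C)^d$ neurons $i$ with the following properties:

- $\langle u_i,y\rangle$ has variance $a_I$;
- $\langle v_j,x\rangle$ has variance $b_K$ whenever $j\in K$ and $P_{ij}\ne0$.

These are the neurons far enough from the boundary of the box that every relevant translate occurs in the sums. Keeping only them in (D.1), and using the independence of $x$ and $y$, gives

$$\frac2\pi(\ell-C)^d\sum_{I,K}\overline P_{IK}\sqrt{a_Ib_K}\le\vartheta\,\mathbb E\|x\|\,\mathbb E\|y\|\le\vartheta\,\ell^d.$$

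Let $\ell\to\infty$ and apply (E.1). ∎
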